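# The Price of Anytime Last-Iterate Convergence in Many-Player Stochastic Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of players $n$ affects anytime last-iterate convergence in smooth, strongly monotone games with noisy gradient feedback. The error is the gap of the worst-off player, for which existing analyses give $O(\sqrt{n/t})$. We construct uncoupled dynamics whose error is $n^{1/6+o(1)}/\sqrt t$, up to logarithms, in all rounds simultaneously. We also prove that no uncoupled dynamics can improve the exponent $1/6$. More generally, for $0<\alpha\le 1/2$, the smallest $T_0$ for which the anytime rate $(T_0/t)^\alpha$ is attainable, up to logarithms, is $n^{\min\{\alpha,1/3\}+o(1)}$. The polynomial dependence on $n$ vanishes if the horizon is known. It also vanishes if the players share $O(\log^2t)$ random bits, in which case the anytime mean squared error is $(nt)^{o(1)}/t$.

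## 1. Introduction

The Nash equilibria of a monotone game are the solutions of a monotone variational inequality (VI), whose operator $V$ collects the players' loss gradients. Players who learn such a game see only noisy samples of their own gradients. Three properties are then desirable. The strategies actually played should approach equilibrium (*last-iterate* convergence). The guarantee should hold in every round (*anytime* convergence). Each player should act on her own feedback alone (*uncoupled* dynamics).

Ito, Tsuchiya, Ariu and Abe (2026) obtained all three properties with the regularized gradient and regularized optimistic gradient (ROG) methods. Their squared gap is $O(t^{-2/5})$ for monotone games and $O(1/t)$ for strongly monotone games. A known horizon improves the first rate to $\tilde O(T^{-1/2})$. They left lower bounds open, and explained why the available argument for bandit feedback does not carry over to gradient feedback. Kim and Alacaoglu (2026) then reached the fixed-horizon exponent with an anytime method. One might conclude that anytime convergence is essentially free.

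We show that it has a price, which is paid in the number of players. A profile is an approximate Nash equilibrium when *every* player is nearly best-responding, so we study the largest individual gap, $\mathrm{Gap}_\infty$. When each of $n$ players has noise of unit variance, the strongly monotone bound for ROG gives $\mathbf E[\mathrm{Gap}_\infty(x_t)^2]=O(n/t)$. The optimal factor turns out to be $n^{1/3}$.

*Table 1.* Bounds on $\mathrm{Gap}_\infty(x_t)^2$ for strongly monotone games with fixed condition number. "Any" means anytime and "Fix" means that the horizon $T$ is known. Factors $(nt)^{o(1)}$ are omitted.

| Alg. | Hrz. | Squared gap | Guarantee | Ref. |
|---|---|---|---|---|
| ROG | Any | $n/t$ | expectation | Ito et al. (2026), Thm. 6.5 |
| MTG | Any | $n^{1/3}/t$ | high probability, all $t$ at once | Thm. 5.1 |
| Lower bound | Any | $n^{1/3}/t$ | probability $15/16$, each $t$ | Cor. 7.2 |
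| NTG | Fix | $1/T$ | high probability | Thm. 6.1 |
| NTG with common bits | Any | $1/t$ | expectation | Thm. 6.3 |

**Contributions.** We introduce the *multirate thresholded gradient (MTG)* method, which is uncoupled and uses one gradient sample per round. For each $\alpha\in(0,1/2]$, it attains
$$\mathrm{Gap}_\infty(x_t)\le n^{o(1)}\,\mathrm{polylog}(t)\,\bigl(n^{\min\{\alpha,1/3\}}/t\bigr)^{\alpha}\qquad\text{for all }t$$
with high probability (Theorem 5.1). The noise needs only finite variance and may be arbitrarily correlated across players.

We prove a matching lower bound for every $\alpha$ and all uncoupled dynamics, including privately randomized ones (Theorem 7.1 and Corollary 7.2). The hard games have scalar actions, condition number four, and independent Gaussian noise. The bound therefore also applies to merely monotone games. To our knowledge, it is the first lower bound under gradient feedback that separates anytime from fixed-horizon convergence in the number of players.

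A second method, the *nested thresholded gradient (NTG)* method, identifies the source of the cost. With a known horizon, it needs only $\mathrm{polylog}(n/\varepsilon)/\varepsilon^2$ rounds to reach gap $\varepsilon$ (Theorem 6.1), so the separation is exponential. With a few common random bits, it is anytime, has the optimal exponent in $t$, and has no polynomial factor in $n$ (Theorem 6.3). Thus common randomness, which carries no information about the game, saves a factor of about $n^{1/3}$ in the number of rounds.

**Analysis overview.** At time $t$, each player knows her equilibrium action only to accuracy $t^{-1/2}$. To keep improving, the joint profile must move at Euclidean speed about $v=\sqrt n\,t^{-3/2}$. A Lipschitz operator can channel all of this motion into the gradient of one player. From noisy samples, she can follow a target of speed $v$ only with error $v^{1/3}=n^{1/6}/\sqrt t$. Independence prevents the other players from concentrating their motion in a few randomly placed rounds, and common bits allow exactly that.

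The upper bound must control a feedback loop. A player who reacts quickly also reacts to noise, and her motion forces others to react quickly. MTG uses several reaction rates and activates the faster ones only above larger thresholds. A family of nested potentials shows that each additional rate multiplies the total speed by at most a constant.

## 2. Notation and Problem Setup

There are $n\ge2$ players. For a block vector $v=(v_1,\dots,v_n)$, let $\|v\|$ be its Euclidean norm, $\|v\|_\infty=\max_i\|v_i\|$, and $\|v\|_1=\sum_i\|v_i\|$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants unless stated otherwise.

Player $i$ has a compact convex action set $\mathcal X_i\ni0$ of any finite dimension, and $\mathcal X=\prod_i\mathcal X_i$. Her loss is convex in $x_i$ and has gradient $V_i(x)$ in that variable. For $\lambda\in(0,1/2]$, let $\mathcal G(n,\lambda)$ be the class of games with $\operatorname{diam}\mathcal X_i\le2$ and
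$$\|V(x)\|_\infty\le2,\qquad \|V(x)-V(y)\|\le2\|x-y\|,\qquad\langle V(x)-V(y),x-y\rangle\ge\lambda\|x-y\|^2$$
for all $x,y\in\mathcal X$.

In round $t$, the profile $x_t$ is played and player $i$ observes $\hat g_{i,t}$. Given the past and $x_t$, this observation has mean $V_i(x_t)$ and satisfies $\mathbf E\|\hat g_{i,t}-V_i(x_t)\|^2\le1$. We measure the error by
$$\mathrm{Gap}_i(x)=\max_{y\in\mathcal X_i}\langle V_i(x),x_i-y\rangle,\qquad \mathrm{Gap}_\infty(x)=\max_i\mathrm{Gap}_i(x)\le4 .$$
By convexity, $\mathrm{Gap}_\infty(x)\le\varepsilon$ implies that $x$ is an $\varepsilon$-Nash equilibrium.

Dynamics are *uncoupled* if $x_{i,t}$ is a function of player $i$'s earlier observations and her private random seed, with independent seeds. This function may depend on $i,t,n,\lambda$ and $\mathcal X_i$.

For a failure probability $\delta\in(0,1]$, we write
$$\mu=\frac{\lambda^2}{20},\qquad\kappa=\frac1\mu\ge80,\qquad Q=16\kappa,\qquad\Gamma=Q\,e^{\sqrt{\log n\,\log Q}},\qquad\Lambda_t=\log\frac{2nt}{\delta}.$$
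For fixed $\lambda$, we have $\Gamma=n^{o(1)}$.

*Remark* 2.1. The numerical constants are a normalization. Suppose that the individual diameters, gradients and variances are bounded by $D$, $U$ and $\sigma^2$, and that $V$ is $L$-Lipschitz and $\lambda_0$-strongly monotone. Rescaling puts the game in $\mathcal G(n,\lambda)$ with $\lambda=\lambda_0D/(2(U+LD+\sigma))$.

## 3. Algorithms

Both methods maintain an unconstrained vector $z$ and play its projection $\Pi_{\mathcal X}(z)$. We call this *playing $z$*. They work with the scaled normal map
$$F(z)=\tfrac\lambda5V(\Pi_{\mathcal X}(z))+\tfrac45\bigl(z-\Pi_{\mathcal X}(z)\bigr).$$
By substituting $\hat g_{i,t}$ for $V_i$, player $i$ obtains an unbiased sample of $F_i(z)$ with variance at most one.

The *$k$-group estimate* from $B\ge k$ consecutive samples is a geometric median of the means of $k$ consecutive groups of $\lfloor B/k\rfloor$ samples. Blockwise *soft thresholding* is defined by $S_\theta(v)_i=(1-\theta/\|v_i\|)_+\,v_i$. Each player can apply both operations to her own block.

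### 3.1. Multirate Thresholded Gradient (MTG) Method

The players first run the fixed-horizon method of Section 3.2, with depth zero and budget $T$. They hold its output through round $t_s$. For $t\ge t_s$, they update
$$z_{t+1}=z_t-\frac Qt\sum_{\ell=0}^KR^\ell\,S_{\theta_\ell s_t}(\hat r_{\ell,t}),\qquad s_t=\sqrt{\Lambda_t/t}.\tag{1}$$
Here $\hat r_{\ell,t}$ is the $\lceil256\Lambda_t\rceil$-group estimate from the most recent $\lceil t/(ZR^\ell)\rceil$ samples. Higher levels have larger step sizes, shorter memories and larger thresholds.

Given $\alpha$, set $(p,q)=(\frac13,\frac13)$ if $\alpha\ge\frac13$, and $(p,q)=(\frac12,\alpha+\frac12)$ otherwise. Put
$$K=\Bigl\lceil\sqrt{\log n/\log Q}\Bigr\rceil,\qquad R=4n^{p/K},\qquad Z=Q^{2K+3},\qquad T=\lceil n^{\min\{\alpha,1/3\}}\rceil .$$
Let $t_s$ be the least positive integer with $t_s\ge257\cdot4^KZn^q\Lambda_{t_s}$. With the constant $c_0$ of Theorem 6.1, define
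$$A=\max\Bigl\{1,\frac{(\kappa\Lambda_T)^{c_0}}{s_{t_s}\sqrt T}\Bigr\},\qquad\theta_\ell=2^\ell A+Z^{3/2}R^{1+\ell/2}.$$

### 3.2. Nested Thresholded Gradient (NTG) Method

This method takes a budget $T$ and a depth $K\ge0$. Its parameters are separate from those of MTG:
$$\gamma=\mu^2/2,\qquad\eta=(1-\gamma)\mu,\qquad I=\lceil\kappa^4\rceil,\qquad J=\bigl\lceil\log_2\bigl((2\kappa)^{K+1}\sqrt{nT}\bigr)\bigr\rceil,$$
$$M=2(IJ)^{K+1},\qquad k=\lceil128\log(2nM/\delta)\rceil,\qquad\theta_0=17\kappa^{10}\sqrt{2Mk/T}.$$
If $K\ge1$, let $R=\max\{J+1,T^{1/K}\}$ and $\theta_\ell=R^\ell\theta_0$. The batch sizes are $B_\ell=\lceil289\kappa^{20}k/\min\{\theta_\ell,1\}^2\rceil$.

The procedure $\mathrm{Correct}_\ell(a)$ runs stages $j=1,\dots,J$. Each stage starts from $u=a$ and repeats the following steps $I$ times.

1. Set $x=\mathrm{Correct}_{\ell+1}(u)$ if $\ell<K$, and $x=u$ if $\ell=K$.
2. Play $x$ for $B_\ell$ rounds and form the $k$-group estimate $\hat r$.
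3. Update
$$u\leftarrow a+S_{\eta(j+1)\theta_\ell}\bigl((1-\gamma)u+\gamma x-\eta\hat r-a\bigr).\tag{2}$$

Each stage ends with $a\leftarrow u$, and the procedure returns the final $a$. NTG returns $\mathrm{Correct}_0(0)$ if $\theta_0<1$, and returns $0$ immediately otherwise.

**Connection between MTG and NTG.** In both methods, slow and accurate updates disturb some players, and faster updates repair the disturbance. MTG spreads each slow update over many rounds, so that every round is accurate. NTG applies it at once and confines the large errors to a small fraction of the rounds.

## 4. Analysis Framework

Three lemmas are used for both methods. They are proved in Appendix B. The first removes the constraints.

**Lemma 4.1** (Normal map). *The map $F$ is $\mu$-strongly monotone and $1$-Lipschitz. Moreover, $\|F(0)\|_\infty\le1$ and $\mathrm{Gap}_\infty(\Pi_{\mathcal X}(z))\le(10/\lambda)\|F(z)\|_\infty$.*

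The second separates sampling error from the error caused by motion.

**Lemma 4.2** (Estimation along a trajectory). *Consider $B\ge k$ adapted samples with conditional means $r_1,\dots,r_B$ and conditional variances at most one. With probability at least $1-e^{-k/128}$, their $k$-group estimate satisfies, for every vector $r$,*
$$\|\hat r-r\|\le17\sqrt{k/B}+\frac{48}B\sum_{\tau=1}^B\|r_\tau-r\| .$$

The third shows that thresholding turns additive noise into a relative error, with no factor $\sqrt n$.

**Lemma 4.3** (Thresholded noise). *If $0<\tau\le\theta$ and $\|\xi\|_\infty\le\nu\le\tau/2$, then*
$$\|S_\theta(v+\xi)-S_\theta(v)\|\le\frac{2\nu}\tau\|S_{\theta-\tau}(v)\| .$$

## 5. Analysis of the MTG Method

The main upper bound is as follows.

**Theorem 5.1.** *Let $\alpha\in(0,1/2]$. For every game in $\mathcal G(n,\lambda)$, with probability at least $1-\delta$, MTG satisfies*
$$\mathrm{Gap}_\infty(x_t)\le(\Gamma\Lambda_t)^{O(1)}\Bigl(\frac{n^{\min\{\alpha,1/3\}}}t\Bigr)^\alpha\qquad\text{for all }t\ge1 .$$
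*In particular, $\alpha=1/2$ gives $\mathrm{Gap}_\infty(x_t)\le(\Gamma\Lambda_t)^{O(1)}n^{1/6}/\sqrt t$.*

Since $\mathrm{Gap}_\infty\le4$, the same bound holds in root mean square for all $t\le1/\delta$.

The proof uses one potential for each level. Define
$$\rho_t=\frac{F(z_t)}{s_t},\qquad\Phi_\ell(\rho)=\frac12\sum_{j=\ell}^KR^j\|S_{\theta_j}(\rho)\|^2,\qquad v_\ell=Q^\ell\sqrt n\,\theta_0 .$$

**Lemma 5.2.** *With probability at least $1-\delta$, for all $t\ge t_s$ and $0\le\ell\le K$,*
$$2R^\ell\Phi_\ell(\rho_t)\le v_\ell^2.\tag{3}$$

*Proof sketch.* Up to estimation error, levels $\ell,\dots,K$ together move $z_t$ along $-\nabla\Phi_\ell(\rho_t)$. By strong monotonicity, this decreases $\Phi_\ell$. The slower levels act as a perturbation of size at most $2v_\ell/Q$, which cannot push the potential past (3). The complete proof is in Appendix C.1. $\square$

*Proof sketch of Theorem 5.1.* At the top level, (3) gives $\|\rho_t\|_\infty\le\theta_K+v_K/R^K$. For $\alpha=1/2$, these terms are about $R^{K/2}$ and $\sqrt n/R^K$, and they balance at $R^K\approx n^{1/3}$. The overhead is polynomial in $R$ and $Q^K$, which determines the choice of $K$. See Appendix C.2. $\square$

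## 6. Analysis of the NTG Method

### 6.1. Fixed-Horizon Convergence

The following auxiliary result initializes MTG and provides the fixed-horizon benchmark.

**Theorem 6.1.** *There is an absolute constant $c_0$ such that, for every game in $\mathcal G(n,\lambda)$, NTG uses at most $T$ rounds and, with probability at least $1-\delta/2$, returns $z$ with*
$$\|F(z)\|_\infty\le(\kappa\Lambda_T)^{c_0(K+1)}/\sqrt T .$$

For $K=0$, the dependence on $n$ is polylogarithmic.

Let $\mathcal C_\theta=\{z:\|F(z)\|_\infty\le\theta\}$, and let $d_\theta(a)$ be the Euclidean distance from $a$ to $\mathcal C_\theta$. Let $P_\theta(a)$ be the unique solution $x$ of the strongly monotone inclusion
$$0\in F(x)+\theta\,\partial\|\cdot\|_1(x-a).$$

**Lemma 6.2.** *Suppose that every estimate at every level $\ell$ satisfies $\|\hat r-F(x)\|_\infty\le\kappa^{-10}\theta_\ell$. Then each call $a'=\mathrm{Correct}_\ell(a)$ satisfies, with $\theta=\theta_\ell$,*
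$$\|a'-P_{2\theta}(a)\|\le\tfrac\gamma8d_\theta(a),\qquad d_{(J+1)\theta}(a')\le2^{-J}d_\theta(a).$$
*Every input $u$ that it passes to level $\ell+1$ satisfies $d_{\theta_{\ell+1}}(u)\le2\kappa\,d_\theta(a)$.*

*Proof sketch.* Update (2) uses the gradient at the corrected point $x$ in place of the gradient at $u$. An exact correction preserves the monotonicity inequality that makes this update contract. Lemma 4.3 bounds the noise by a small multiple of the distance at the start of the stage. Appendix D proves both the lemma and Theorem 6.1. $\square$

### 6.2. Anytime Convergence with Common Random Bits

For $i\ge1$, epoch $i$ consists of rounds $2^i,\dots,2^{i+1}-1$. In this epoch, the players run NTG once with $T=2^{i-1}$, $\delta=1/T$ and $K=\lceil\sqrt{\log(2T)}\rceil$. The run starts after a common delay drawn uniformly from $\{0,\dots,T-1\}$. In the remaining rounds, they play the output of the previous epoch, initially $0$.

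**Theorem 6.3.** *These dynamics use $O(\log^2(2t))$ common bits up to round $t$. For every game in $\mathcal G(n,\lambda)$ and every $t\ge1$,*
$$\mathbf E[\mathrm{Gap}_\infty(x_t)^2]\le\frac{(\kappa\log(2nt))^{O(\sqrt{\log(2t)})}}t .$$
*For fixed $\lambda$, the right-hand side is $(nt)^{o(1)}/t$.*

*Proof sketch.* A batch at level $\ell$ lasts about $\theta_\ell^{-2}$ rounds, during which the gap is about $R\theta_\ell$. The squared gaps of an entire run therefore sum to $(nT)^{o(1)}$. The random delay spreads this total over $T$ rounds. See Appendix D.3. $\square$

## 7. Lower Bound

The next theorem constrains every accuracy schedule that uncoupled dynamics can meet.

**Theorem 7.1.** *Let $1\le t_0<t_1$ be integers, and let $\frac16\ge\varepsilon_{t_0}\ge\dots\ge\varepsilon_{t_1}>0$ with $\varepsilon_{t_1}\le1/(16\sqrt{t_0})$. Suppose that uncoupled dynamics satisfy*
$$\Pr\bigl(\mathrm{Gap}_\infty(x_t)>\varepsilon_t\bigr)\le\tfrac1{16}\qquad\text{for each }t_0<t\le t_1\tag{4}$$
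*in every game in $\mathcal G(n,1/2)$ with action sets $[-1,1]$ and independent standard Gaussian noise. Then*
$$\sqrt{\frac n{t_0}}\lesssim\sqrt{\log(8t_1)}\,\Bigl(\frac1{\sqrt{t_0}}+\varepsilon_{t_0}+\sum_{t=t_0+1}^{t_1}\varepsilon_t^3\Bigr).\tag{5}$$

*Proof sketch.* Each of $n-1$ players estimates an unknown number. The last player must match an unknown Lipschitz function of their total estimation error. This error must fall by order $\sqrt{n/t_0}$ between rounds $t_0$ and $t_1$. Independence keeps it close to a deterministic curve. If the curve descends much faster than $\varepsilon_t^3$, there is a fixed round in which the last player has too few relevant samples. See Appendix E. $\square$

**Corollary 7.2.** *Fix $\alpha\in(0,1/2]$ and let $n$ be sufficiently large. Suppose that uncoupled dynamics satisfy $\mathrm{Gap}_\infty(x_t)\le(T_0/t)^\alpha$ in all these games for each $t\le n$, either in expectation or with probability at least $15/16$. Then, for a constant $c_\alpha>0$,*
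$$T_0\ge c_\alpha\,n^{\min\{\alpha,1/3\}}/\log n .$$

This matches Theorem 5.1 up to $n^{o(1)}$ for every $\alpha$.

*Remark* 7.3. A long burn-in does not remove the factor $n^{1/6}$. Suppose that the bound $C/\sqrt t$, with $1\le C\le n$, is required only from round $t_*=n^{O(1)}$ onward. Apply (5) with $t_0=\max\{t_*,\lceil36C^2\rceil\}$ and $t_1=\lceil256C^2t_0\rceil$. The sum is at most $2C^3/\sqrt{t_0}$, so $C\gtrsim(n/\log n)^{1/6}$.

## 8. Discussion and Future Work

**Merely monotone games.** The lower bound covers this larger class, but the matching upper bound uses strong monotonicity. A vanishing regularizer would make $\Gamma$ grow with $t$. The optimal joint dependence on $n$ and $t$ remains open in that setting.

**Subpolynomial factors.** Our results determine exponents. The factors hidden in $\Gamma^{O(1)}$ are large, and the parameters are not intended for practical use. We do not know whether $\Gamma$ can be replaced by a polynomial in $\kappa$ and $\log n$.

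**Sparse interactions.** In the hard games, one player is influenced by all the others. It would be interesting to know the anytime rate for games on graphs of bounded degree.

# A. Related Work

**Stochastic VIs.** Ito et al. (2026) and Zheng et al. (2026) proved anytime gap rates of $t^{-1/5}$ for constrained monotone problems. Sohrabi et al. (2026) obtained the rate $t^{-1/4}$ without constraints, and Kim and Alacaoglu (2026) obtained it with constraints. For a designated output, $\tilde O(\sigma^2/\varepsilon^2)$ samples suffice to make the Euclidean residual small (Chen and Luo, 2024; Alacaoglu, 2026; Ji et al., 2026; Lee and Kim, 2026). These bounds involve the total variance $\sigma^2$, which can equal $n$ here.

**Learning in games.** Hart and Mansour (2010) studied how the time to equilibrium grows with the number of players in general games. Closest to our question is the work of Fiegel et al. (2025) on two-player matrix games with bandit feedback. They proved a last-iterate lower bound and used common random bits to obtain an anytime guarantee. Section 6.2 borrows their idea of placing exploration at common random times. Their lower bound relies on feedback becoming uninformative near equilibrium, which fails for gradients (Ito et al., 2026, Remark G.1). Ours relies on old observations becoming irrelevant as the other players move.

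**Techniques.** Several ingredients are classical. The normal map is due to Robinson (1992), and its monotonicity was studied by Zhao and Li (2001). Lemma 4.2 adapts the geometric median of means (Minsker, 2015). Noise removal by thresholding goes back to Donoho and Johnstone (1994), and (2) modifies the iteration of Daubechies et al. (2004). The recentered stages of NTG resemble recursive regularization (Allen-Zhu, 2018). Convex functions of payoffs serve as Lyapunov functions in Hofbauer and Sandholm (2009). The cube-root relation between drift and tracking error appears in Barve and Long (1997) and Besbes et al. (2015).

# B. Auxiliary Lemmas

The map $S_\theta$ is the identity minus the projection onto $\{v:\|v\|_\infty\le\theta\}$. Hence it is nonexpansive and is the gradient of $\frac12\|S_\theta(\cdot)\|^2$. Also, $S_{c\theta}(cv)=cS_\theta(v)$ for $c>0$.

### B.1. Proof of Lemma 4.1

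Write $z=x+w$ with $x=\Pi_{\mathcal X}(z)$, and let $\Delta$ denote differences between two such points. The projection inequality gives $\langle\Delta x,\Delta w\rangle\ge0$. Thus $\|\Delta x\|,\|\Delta w\|\le\|\Delta z\|$, and $\|\Delta F\|\le\frac{2\lambda+4}5\|\Delta z\|\le\|\Delta z\|$. Moreover,
$$\tfrac5\lambda\langle\Delta F,\Delta z\rangle\ge\lambda\|\Delta x\|^2-2\|\Delta x\|\|\Delta w\|+\tfrac4\lambda\|\Delta w\|^2\ge\tfrac\lambda2\|\Delta x\|^2+\tfrac2\lambda\|\Delta w\|^2\ge\tfrac\lambda4\|\Delta z\|^2 .$$
The bound at zero follows from $F(0)=\frac\lambda5V(0)$. Finally, $\langle w_i,x_i-y\rangle\ge0$ for $y\in\mathcal X_i$, so
$$\langle V_i(x),x_i-y\rangle\le\tfrac5\lambda\langle F_i(z),x_i-y\rangle\le\tfrac{10}\lambda\|F_i(z)\|.\qquad\square$$

### B.2. Proof of Lemma 4.2

Let $b=\lfloor B/k\rfloor\ge B/(2k)$. Given the earlier groups, the average noise in a group has norm above $4/\sqrt b$ with probability at most $1/16$. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-k/128}$ this happens for at most $k/8$ groups. Assume this event.

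Fix $r$, and let $\bar d$ be the average of $\|r_\tau-r\|$ over the $kb$ samples used. The corresponding group average exceeds $8\bar d$ for at most $k/8$ groups. So at least $3k/4$ group means lie within $d=4/\sqrt b+8\bar d$ of $r$.

Comparing the sums of distances from the group means to $\hat r$ and to $r$ gives
$$0\ge\tfrac{3k}4\bigl(\|\hat r-r\|-2d\bigr)-\tfrac k4\|\hat r-r\| .$$
Hence $\|\hat r-r\|\le3d$. The claim follows from $kb\ge B/2$. $\square$

### B.3. Proof of Lemma 4.3

If $\|v_i\|\le\theta-\tau/2$, both thresholded blocks vanish. Otherwise their difference has norm at most $\nu$, while $\|S_{\theta-\tau}(v)_i\|\ge\tau/2$. The inequality therefore holds in each block. Square and sum over the blocks. $\square$

# C. Deferred Proofs for the MTG Method

### C.1. Proof of Lemma 5.2

Since $q\ge p$ and $t/\Lambda_t$ is increasing,
$$t\ge257ZR^K\Lambda_t\qquad\text{for all }t\ge t_s.\tag{6}$$
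Every window in (1) therefore has at least as many samples as groups. It lies in $[t/2,t]$ and begins after round $T$. We also use
$$1\le s_t/s_{t+1}\le1+1/t,\qquad s_\tau/\tau\le3s_t/t\quad(t/2\le\tau\le t),\qquad\theta_{\ell-1}\le\theta_\ell/2 .$$

Each player's estimate in round $t$ violates Lemma 4.2 with probability at most $(\delta/(2nt))^2$. As $K+1\le n$, the sum of these probabilities over players, levels and rounds is at most $\delta/2$. The initialization fails with probability at most $\delta/2$. Assume from now on that no failure occurs.

Then $\|\rho_{t_s}\|_\infty\le A\le\theta_0$, so all potentials vanish at time $t_s$. We prove (3) by induction on $t$, together with
$$\|z_{\tau+1}-z_\tau\|\le2Qv_Ks_\tau/\tau\qquad(T<\tau<t).\tag{7}$$
At $t=t_s$, (7) holds because the players have been holding a fixed point.

Assume (3) and (7) at time $t$. Set
$$w_j=R^jS_{\theta_j}(\rho_t),\qquad W_\ell=\sum_{j\ge\ell}w_j=\nabla\Phi_\ell(\rho_t).$$
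In each block, the vectors $w_j$ are nonnegative multiples of one vector. Consequently,
$$\|w_\ell\|^2\le2R^\ell\Phi_\ell(\rho_t)\le\|W_\ell\|^2.\tag{8}$$
In particular, $\|w_\ell\|\le v_\ell$ and $\|\rho_t\|\le\sqrt n\,\theta_0+\|w_0\|\le2v_0$.

**Estimation error.** By (7), every round $\tau$ in the window of level $\ell$ satisfies
$$\|F(z_\tau)-F(z_t)\|\le6Qv_Ks_t/(ZR^\ell).$$
Apply Lemma 4.2 in each block with $r=F_i(z_t)$, and combine the motion terms by Minkowski's inequality. This yields $\hat r_{\ell,t}/s_t=\rho_t+\xi+\zeta$, where
$$\|\xi\|_\infty\le273\sqrt{ZR^\ell}\le\frac{273\,\theta_\ell}{RZ},\qquad\|\zeta\|\le\frac{288Qv_K}{ZR^\ell}.$$
For $\ell\ge1$, Lemma 4.3 with $\tau=\theta_\ell/2$ gives
$$R^\ell\|S_{\theta_\ell}(\rho_t+\xi)-S_{\theta_\ell}(\rho_t)\|\le\frac{1092}Z\|w_{\ell-1}\|\le\frac{1092\,v_K}Z .$$
For $\ell=0$, the same final bound follows from $\|\xi\|\le\sqrt n\|\xi\|_\infty$. Including $\zeta$, each level contributes an error of at most $300Qv_K/Z$. By the choice of $Z$, update (1) takes the form
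$$z_{t+1}-z_t=-\frac{Qs_t}t(W_0+e),\qquad\|e\|\le\frac{300(K+1)Qv_K}Z\le\frac{v_0}Q .$$
For each $\ell$, write $W_0+e=W_\ell+d_\ell$. Then
$$\|d_\ell\|\le\sum_{j<\ell}v_j+v_0/Q\le2v_\ell/Q .$$
Taking $\ell=K$ gives $\|W_0+e\|\le2v_K$, which proves (7) for $\tau=t$.

**Change in the potential.** Put $\eta_t=Qs_t/(ts_{t+1})\in[Q/t,2Q/t]$. We have
$$\rho_{t+1}-\rho_t=\frac{F(z_{t+1})-F(z_t)}{s_{t+1}}+\Bigl(\frac{s_t}{s_{t+1}}-1\Bigr)\rho_t .$$
The last term has norm at most $2\eta_tv_0/Q$, so $\|\rho_{t+1}-\rho_t\|\le3\eta_tv_K$.

Apply strong monotonicity to the part of the step along $-W_\ell$, and Lipschitz continuity to the part along $-d_\ell$. Since $4/Q=\mu/4$,
$$\langle W_\ell,\rho_{t+1}-\rho_t\rangle\le\eta_t\Bigl(-\mu\|W_\ell\|^2+\frac{4v_\ell}Q\|W_\ell\|\Bigr)\le\eta_t\mu\Bigl(-\frac{\|W_\ell\|^2}2+\frac{v_\ell^2}{32}\Bigr).$$
The gradient of $\Phi_\ell$ is $2R^K$-Lipschitz. The second-order term in its expansion is thus at most $9R^K\eta_t^2v_K^2$, which is at most $\eta_t\mu v_0^2/4$ by (6). Using (8), we obtain
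$$\Phi_\ell(\rho_{t+1})\le(1-\eta_t\mu R^\ell)\,\Phi_\ell(\rho_t)+\eta_t\mu\,v_\ell^2/2 .$$
By (6), $\eta_t\mu R^\ell\le1$. Multiplying by $2R^\ell$ proves (3) at time $t+1$. $\square$

### C.2. Proof of Theorem 5.1

Write $a\preceq b$ for $a\le(\Gamma\Lambda_t)^{O(1)}b$, and work on the event of Appendix C.1. The definitions give $R,Q^K\le\Gamma$, $Z\le\Gamma^5$ and $n^q\le t_s\preceq n^q$. Hence $A\preceq1$ when $\alpha\ge1/3$, and $A\preceq n^{1/4}$ otherwise.

For $t\ge t_s$, (3) gives
$$\|\rho_t\|_\infty\le\theta_K+v_K/R^K\preceq n^{p/2}+An^{1/2-p}\preceq n^{p/2}.$$
By Lemma 4.1, $\mathrm{Gap}_\infty(x_t)\preceq\sqrt{n^p/t}$ in these rounds.

**Case $\alpha\ge1/3$.** For $t\ge t_s\ge n^{1/3}$, we have $\sqrt{n^{1/3}/t}\le(n^{1/3}/t)^\alpha$. For $t<t_s\preceq n^{1/3}$, the claim follows from $\mathrm{Gap}_\infty\le4$.

**Case $\alpha<1/3$.** For $t\le T$, the trivial bound again suffices. For $T<t<t_s\preceq n^{\alpha+1/2}$, the initialization gives
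$$\mathrm{Gap}_\infty(x_t)\preceq n^{-\alpha/2}\preceq(n^\alpha/t)^\alpha .$$
For $t\ge t_s\ge n^{\alpha+1/2}$,
$$\sqrt{n^{1/2}/t}=n^{-\alpha/2}\bigl(n^{\alpha+1/2}/t\bigr)^{1/2}\le n^{-\alpha/2}\bigl(n^{\alpha+1/2}/t\bigr)^\alpha=(n^\alpha/t)^\alpha.\qquad\square$$

# D. Deferred Proofs for the NTG Method

### D.1. Proof of Lemma 6.2

We begin with two properties of $y=P_\theta(a)$. First, the defining inclusion gives
$$y\in\mathcal C_\theta,\qquad y=a+S_{\eta\theta}(y-\eta F(y)-a).\tag{9}$$
Second, $\langle F(y),a-y\rangle=\theta\|a-y\|_1\ge\langle F(c),a-y\rangle$ for every $c\in\mathcal C_\theta$. Together with strong monotonicity and Lipschitz continuity, this yields
$$\langle F(y)-F(c),a-c\rangle\ge\mu\|y-c\|^2,\qquad\|y-c\|\le\kappa\|a-c\|.\tag{10}$$

We use downward induction on $\ell$ and write $\theta=\theta_\ell$.

**One stage.** Consider stage $j$, with center $a$. Let $d=d_{j\theta}(a)$, attained at $c\in\mathcal C_{j\theta}$, and let $x^*=P_{(j+1)\theta}(a)$. By (10), $\|x^*-c\|\le\kappa d$ and $\|x^*-a\|\le2\kappa d$.

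Suppose that the current iterate satisfies $\|u-x^*\|\le2\kappa d$, as it does initially. If $\ell<K$, put $y=P_{2\theta_{\ell+1}}(u)$. Since $R\ge J+1$, we have $x^*\in\mathcal C_{\theta_{\ell+1}}$, and so
$$d_{\theta_{\ell+1}}(u)\le\|u-x^*\|\le2\kappa d.\tag{11}$$
Inequality (10) and the induction hypothesis now give
$$\langle F(y)-F(x^*),u-x^*\rangle\ge\mu\|y-x^*\|^2,\qquad\|x-y\|\le\tfrac\gamma8\|u-x^*\| .$$
If $\ell=K$, both inequalities hold with $y=x=u$.

Define $G(u,x)=(1-\gamma)(u-\mu F(x))+\gamma x$. By convexity of the squared norm,
$$\|G(u,y)-G(x^*,x^*)\|^2\le(1-\gamma)\bigl(\|u-x^*\|^2-\mu^2\|y-x^*\|^2\bigr)+\gamma\|y-x^*\|^2\le(1-\gamma)\|u-x^*\|^2 .$$
As $G$ is $1$-Lipschitz in its second argument,
$$\|G(u,x)-G(x^*,x^*)\|\le(1-\gamma/4)\|u-x^*\| .$$

Let $v=G(u,x)-a$. Because $S_{\eta j\theta}(-\eta F(c))=0$,
$$\|S_{\eta j\theta}(v)\|\le\|v+\eta F(c)\|\le\|u-x^*\|+\|x^*-a\|+\eta\|x^*-c\|\le5\kappa d .$$
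By Lemma 4.3 with $\tau=\eta\theta$, using $\hat r$ in place of $F(x)$ changes the result of (2) by at most $10\kappa^{-9}d$. Comparing with the fixed-point identity (9), the next iterate satisfies
$$\|u^+-x^*\|\le\Bigl(1-\frac1{8\kappa^2}\Bigr)\|u-x^*\|+10\kappa^{-9}d .$$
This preserves the bound $2\kappa d$. After $I$ steps, since $\kappa\ge80$,
$$\|u-x^*\|\le\bigl(2\kappa e^{-\kappa^2/8}+80\kappa^{-7}\bigr)d\le\kappa^{-5}d .$$

**All stages.** Let $a_1,\dots,a_{J+1}$ be the successive centers, and put $D_j=d_{j\theta}(a_j)$. We have shown that
$$\|a_{j+1}-P_{(j+1)\theta}(a_j)\|\le\kappa^{-5}D_j .$$
Hence $D_{j+1}\le\kappa^{-5}D_j$ and $\|a_{j+1}-a_j\|\le3\kappa D_j$. It follows that $D_{J+1}\le2^{-J}D_1$ and
$$\|a_{J+1}-P_{2\theta}(a_1)\|\le\kappa^{-5}D_1+3\kappa\sum_{j=2}^JD_j\le7\kappa^{-4}D_1\le\tfrac\gamma8D_1 .$$
The claim about recursive inputs follows from (11) and $D_j\le D_1$. $\square$

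### D.2. Proof of Theorem 6.1

The definitions give $T^{-1/2}\le\theta_0$ and $(J+2)\theta_0\le(\kappa\Lambda_T)^{O(K+1)}/\sqrt T$. If $\theta_0\ge1$, the claim follows from $\|F(0)\|_\infty\le1$.

Otherwise, there are at most $M$ batches, each of length at most $B_0=\lceil T/(2M)\rceil\le T/M$. The point played is constant within each batch. By Lemma 4.2 and a union bound, the hypothesis of Lemma 6.2 holds with probability at least $1-\delta/2$.

The zero of $F$ has norm at most $\kappa\|F(0)\|\le\kappa\sqrt n$. By Lemma 6.2, every input $a$ at level $\ell$ therefore has $d_{\theta_\ell}(a)\le(2\kappa)^{K+1}\sqrt n$. By the choice of $J$, every output $a'$ at that level satisfies
$$\|F(a')\|_\infty\le(J+1)\theta_\ell+T^{-1/2}\le(J+2)\theta_\ell.\tag{12}$$
Taking $\ell=0$ completes the proof. $\square$

### D.3. Proof of Theorem 6.3

Epoch $i$ uses $i-1$ bits, which gives the bit count. The error bound is trivial for $t\le3$. Fix $t\ge4$ and the parameters of its epoch, so that $2T\le t<4T$. Let $H$ denote any quantity bounded by $(\kappa\log(2nt))^{O(\sqrt{\log(2t)})}$. This bound applies to $M$, $k$, $J$ and $R$.

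Call a run successful if the hypothesis of Lemma 6.2 holds. By (12) and Lemma 4.1, a batch at level $\ell<K$ of a successful run has gap at most
$$g_\ell=\min\{4,\ (10/\lambda)(J+2)R\theta_\ell\}.$$
At level $K$, we use $g_K=4$ and $\theta_K\ge1$. At every level, $B_\ell g_\ell^2\le H$.

The level $\ell(j)$ of the $j$-th round of a run is deterministic. Summing over at most $M$ batches gives $\sum_jg_{\ell(j)}^2\le H$. For each $j$, round $t$ is the $j$-th round of the run with probability at most $1/T$.

Outside the run, the players use the previous output. If the previous run succeeded, its squared gap is at most $H/T$ by Theorem 6.1. The probability that either run fails is at most $3/(2T)$. Therefore
$$\mathbf E[\mathrm{Gap}_\infty(x_t)^2]\le\frac1T\sum_jg_{\ell(j)}^2+\frac HT+\frac{24}T,$$
which is the stated bound. $\square$

# E. Proofs for the Lower Bound

### E.1. Proof of Theorem 7.1

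**The games.** Let $m=n-1$. Call players $1,\dots,m$ the *leaves* and player $n$ the *hub*. For $b\in[-\frac12,\frac12]^m$ and a $1$-Lipschitz function $h:[0,\infty)\to[-\frac12,\frac12]$, define on $[-1,1]^n$
$$V_j(x)=x_j-b_j\quad(j\le m),\qquad V_n(x)=x_n-h(\|x_{1:m}-b\|).$$
Player $i$'s loss is $\frac12V_i(x)^2$. The operator is $2$-Lipschitz, satisfies $\|V\|_\infty\le3/2$, and has
$$\langle\Delta V,\Delta x\rangle\ge\|\Delta x\|^2-|\Delta x_n|\,\|\Delta x_{1:m}\|\ge\tfrac12\|\Delta x\|^2 .$$
So the game belongs to $\mathcal G(n,1/2)$. Every best response lies in $[-\frac12,\frac12]$, which implies $\mathrm{Gap}_i\ge|V_i|/2$.

Draw the $b_j$ independently and uniformly from $\{\pm\beta\}$, where $\beta=1/(2\sqrt{t_0})$. The processes $(b_j,x_{j,1},x_{j,2},\dots)$ are independent across leaves and do not depend on $h$. Hypothesis (4) remains true after averaging over random games. Put
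$$D_t=\|x_{1:m,t}-b\|,\qquad u=\sqrt{\log(8t_1)}\ge1 .$$

**Two standard facts.** Suppose that a uniformly random sign determines the means of $N$ independent Gaussian observations of unit variance, and that the two possible means of each observation differ by at most $2a$. If $N\le1/(4a^2)$, the Kullback–Leibler divergence is at most $1/2$. By Pinsker's inequality, every guess of the sign is then wrong with probability at least $1/4$.

Next, let $Y$ be a sum of independent random variables in $[0,\Delta^2]$. Then
$$\Pr\bigl(\sqrt Y\ge\sqrt{\mathbf EY}+u\Delta\bigr)\le e^{-u^2},\qquad\Pr\bigl(\sqrt Y\le\sqrt{\mathbf EY}-u\Delta\bigr)\le e^{-u^2}.\tag{13}$$
For $\Delta=1$ and tail level $y$, this follows from $\mathbf Ee^{\vartheta Y}\le\exp((e^\vartheta-1)\mathbf EY)$, by choosing $e^\vartheta=\sqrt{y/\mathbf EY}$ and using $\vartheta\ge1-e^{-\vartheta}$. The general case follows by scaling.

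**Concentration of the leaves.** For $t\le t_0$, the first fact gives $\Pr(x_{j,t}b_j\le0)\ge1/4$. Apply (13) to $\sum_j\min\{(x_{j,t}-b_j)^2,\beta^2\}$, whose mean is at least $m\beta^2/4$. With probability at least $1-e^{-u^2}$,
$$D_t\ge l_t:=\beta(\sqrt m/2-u).$$

For $t_0<t\le t_1$, define
$$Y_t=\sum_{j=1}^m\min\{(x_{j,t}-b_j)^2,4\varepsilon_t^2\},\qquad l_t=\sqrt{\mathbf EY_t}-2u\varepsilon_t .$$
Again $D_t\ge l_t$ with probability at least $1-e^{-u^2}$. By (4), $D_t^2=Y_t$ with probability at least $15/16$. Hence, for each $t_0<t\le t_1$, the event
$$\mathcal E_t=\{D_\tau\ge l_\tau\text{ for all }\tau<t\}\cap\{D_t\le l_t+4u\varepsilon_t\}$$
has probability at least $1-te^{-u^2}-\frac1{16}\ge\frac34$. This event depends only on the leaves.

Define the deterministic sequence $f_t=\min_{\tau\le t}l_\tau$, with $f_t=l_{t_0}$ for all integers $t\le t_0$. Since $l_{t_1}\le2\varepsilon_{t_1}\sqrt m\le\beta\sqrt m/4$,
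$$f_{t_0}-f_{t_1}\ge\beta(\sqrt m/4-u).\tag{14}$$

**The speed limit.** Fix $t_0<t\le t_1$, and let $a=3\varepsilon_t\le1/2$ and $N_t=\lceil1/(4a^2)\rceil$. We claim that
$$l_t+4u\varepsilon_t+4a\ge f_{t-N_t}.\tag{15}$$

Suppose that (15) fails. Let $h$ be the linear interpolation of independent, uniformly random values in $\{\pm a\}$ at the nodes $0,2a,4a,\dots$. This is an admissible function.

Condition on an outcome of the leaves in $\mathcal E_t$. Then $D_\tau>D_t+4a$ for all rounds $\tau\le t-N_t$. The two nodes bounding the cell that contains $D_t$ therefore have no effect on the hub's observations in those rounds.

With probability $1/2$, these two nodes have the same value. Condition on this event and on all other nodes. Their common value is a uniform sign times $a$, and it equals $h(D_t)$.

The hub's action $x_{n,t}$ is a function of her seed and of independent Gaussian observations of $h(D_\tau)$ for $\tau<t$. The unknown sign affects at most $N_t-1\le1/(4a^2)$ of their means, each by at most $2a$. By the first fact, $x_{n,t}h(D_t)\le0$ with conditional probability at least $1/4$. In that case, $\mathrm{Gap}_n(x_t)\ge a/2>\varepsilon_t$.

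This has overall probability at least $\frac34\cdot\frac12\cdot\frac14>\frac1{16}$, contradicting (4). So (15) holds.

**Summation.** Inequality (15) gives $l_t\ge f_{t-N_t}-16u\varepsilon_t$. If $t-N_t\le t_0$, the right-hand side is at least $f_{t_0}-16u\varepsilon_{t_0}$. Otherwise, monotonicity of the schedule gives
$$\varepsilon_t\le36N_t\varepsilon_t^3\le36\sum_{\tau=t-N_t+1}^t\varepsilon_\tau^3 .$$
Since $f_t=\min\{f_{t-1},l_t\}$, induction on $t$ yields
$$f_t\ge f_{t_0}-16u\Bigl(\varepsilon_{t_0}+36\sum_{\tau=t_0+1}^t\varepsilon_\tau^3\Bigr).$$
Taking $t=t_1$ and combining with (14) proves (5). $\square$

### E.2. Proof of Corollary 7.2

Constants in this proof may depend on $\alpha$. By Markov's inequality, the guarantee in expectation implies the one in probability after multiplying $T_0$ by $16^{1/\alpha}$. Increasing $T_0$ weakens the hypothesis, so it suffices to treat $1\le T_0\le n^{\min\{\alpha,1/3\}}$.

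Set
$$\varepsilon_t=(T_0/t)^\alpha,\qquad t_0=\lceil6^{1/\alpha}T_0\rceil,\qquad t_1=\bigl\lceil T_0(16\sqrt{t_0})^{1/\alpha}\bigr\rceil .$$
Then $t_1\lesssim T_0^{1+1/(2\alpha)}\le n^{5/6}$. For large $n$, we have $t_1\le n$, and Theorem 7.1 applies.

The sequence $t\varepsilon_t^3$ is monotone, so
$$\sum_{t=t_0+1}^{t_1}\varepsilon_t^3\le\max\{t_0\varepsilon_{t_0}^3,\ t_1\varepsilon_{t_1}^3\}\log t_1\lesssim\max\{T_0,\ T_0^{1/(2\alpha)-1/2}\}\log n .$$
Substitution in (5) gives $\sqrt n\lesssim(\log n)^{3/2}\,T_0^{\max\{3/2,\,1/(2\alpha)\}}$. Therefore
$$T_0\gtrsim\bigl(n/\log^3n\bigr)^{\min\{\alpha,1/3\}}\ge n^{\min\{\alpha,1/3\}}/\log n.\qquad\square$$
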